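# Long Homotopy Paths for Sparse Nonlinear Complementarity Problems with Many Singular Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the length of the Ding–Yin homotopy path for large nonlinear complementarity problems. Suppose that each variable interacts with boundedly many others and that the map satisfies uniform $C^3$ bounds. Suppose also that $m$ disjoint subproblems of bounded size have a singular homotopy Jacobian at some zero, for parameters in a fixed compact range. If the start is drawn independently for each variable, from a density bounded below on a large enough box, then with high probability the path has at least $\exp(cm^\gamma)$ turning points, for an explicit $\gamma>0$. The coupling need not be weak. For translation-invariant, finite-range lattice problems we deduce an alternative: either no path ever turns, or a random path has stretched-exponential length. For gradient maps, the first case gives polynomial length up to any fixed accuracy, with high probability.

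**Keywords:** Nonlinear complementarity problem (NCP); homotopy equations; turning points; arc length.

**Mathematics subject classification:** 90C33, 65H20

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x_i\ge0,\qquad F_i(x)\ge0,\qquad x_iF_i(x)=0,\qquad i=1,\dots,n.$$

Watson [14] applied the probability-one homotopies of Chow, Mallet-Paret and Yorke [2] to this problem. Kojima, Megiddo and Noma [9] developed interior continuation under $P_0$-type hypotheses, which keep the Jacobian of the homotopy nonsingular. Ding and Yin [3] introduced an interior homotopy on a box $[0,M]^n$. For almost every start they obtained a bounded path, with no nonsingularity hypothesis on $\nabla F$, and they tested the method in four variables. A later construction of this type is given in [4]. These existence results do not say what it costs to give up nonsingularity when $n$ is large.

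Exponential lower bounds for path following are known for specially constructed complementarity problems [10], fixed point problems [8] and games [11]. The closest to our subject is that of Goldberg, Papadimitriou and Savani [6], who construct homotopies that reverse direction exponentially often. In the other direction, Todd [13] proved a quadratic average bound for a lexicographic pivoting method on sign-invariant random linear problems.

We prove a lower bound that requires no construction of a hard instance. It holds for *every* sparse, uniformly smooth map in which nonsingularity fails, in a uniform sense, in many small subproblems. The only randomness is in the start, whose distribution must be sufficiently spread out (Theorem 2.1). The bound also covers approximate paths. For translation-invariant, finite-range lattice problems the hypothesis is exact: when it fails, there are no turning points at all. For lattice problems of gradient type, it separates polynomial from stretched-exponential length (Theorem 2.2).

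The counting mechanism has precedents. Independent systems that share one parameter form a mountain-climbing problem [15]. Nested hysteresis loops of uncoupled switches were related to increasing subsequences by Terzi and Mungan [12] and by Ferrari, Mungan and Terzi [5]. Finding an increasing subsequence in diagonal cells is also a classical device; see [7] for the underlying problem. Our work is to show that any singularity forces a reversal on a path issuing from the start, and that such reversals multiply in a strongly coupled system.

Section 2 contains the results and proofs. Section 3 applies them to two test problems, one built from an example in [3]. Section 4 concludes.

## 2. Main results on the length of the homotopy path

Fix $M>0$. We write $|\cdot|$ for the maximum norm, and $c,C$ for positive constants that may change from line to line. We use the following standard result.

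**Lemma 2.1.** (Parametric Sard theorem [1, 2]) *Let $V$ be open in a Euclidean space, let $U\subset\mathbb R^k$ be open, and let $\Phi:V\times U\to\mathbb R^l$ be $C^r$ with $r>\max\{0,k-l\}$. If $D\Phi$ is onto at every zero of $\Phi$, then $0$ is a regular value of $\Phi(p,\cdot)$ for almost every $p\in V$.*

For a start $(x^{(0)},y^{(0)},z^{(0)})\in(0,M)^n\times(0,\infty)^{2n}$, the homotopy of [3] is

$$
\begin{aligned}
&(1-t)(F(x)-y+z)+t(x-x^{(0)})=0,\\
&x_iy_i=t\,x_i^{(0)}y_i^{(0)},\qquad (M-x_i)z_i=t\,(M-x_i^{(0)})z_i^{(0)} .
\end{aligned}\tag{2.1}
$$

We call $\tau=1-t$ the *height*. We describe the start by the parameter $p=(a,\alpha,\beta)$, where

$$a=x^{(0)},\qquad \alpha_i=x_i^{(0)}y_i^{(0)},\qquad \beta_i=(M-x_i^{(0)})z_i^{(0)}.$$

Eliminating $y$ and $z$ gives the following equation on $(0,M)^n\times[0,1)$:

$$
G_F(x,\tau;p):=x-a+\tau b(x)+\frac{\tau}{1-\tau}F(x)=0,\qquad b_i(x_i)=-\frac{\alpha_i}{x_i}+\frac{\beta_i}{M-x_i}. \tag{2.2}
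$$

We omit the subscript when the map is clear. Lengths are Euclidean and are measured in $(x,\tau)$, so lower bounds also hold in the variables of (2.1). Two facts will be used repeatedly.

*Bounds.* Since $b_i$ is increasing, the equation $G_i=0$ implies that

$$
b_i(x_i)\ \text{ lies between }\ b_i(a_i)=z_i^{(0)}-y_i^{(0)}\ \text{ and }\ -F_i(x)/(1-\tau). \tag{2.3}
$$

Hence the zeros up to any height less than $1$ stay in a compact set, locally uniformly in $p$. The only zero of height $0$ is $(a,0)$. Call $p$ *regular* if $0$ is a regular value of $G(\cdot\,;p)$. For $F\in C^2$, almost every $p$ is regular. As in [3], the component of $(a,0)$ is then an arc along which $\tau\to1$. This arc is *the path*, and local extrema of its height after the initial point are *turning points*.

*Stiffening.* Adding $\kappa(\bar x_i,M-\bar x_i)$ to $(\alpha_i,\beta_i)$ leaves $b_i(\bar x_i)$ unchanged, so it preserves any zero $(\bar x,\tau)$. For $\kappa>0$ it increases $b_i'$ everywhere by at least $\kappa/M$. We call this *stiffening at $\bar x$*. Negative $\kappa$ is allowed as long as $\alpha_i,\beta_i$ remain positive.

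**Definition 2.1.** A map $F$ is *singular* if $\det\partial_xG_F\le0$ at some zero for some start, and *nonsingular* otherwise. It is *$\delta$-singular* if this happens with $\tau\le1-\delta$, all $x_i^{(0)}\in[\delta,M-\delta]$, and all $y_i^{(0)},z_i^{(0)}\in[\delta,1/\delta]$.

A *section* of $F$ on an index set $S$ is a map $x_S\mapsto F_S(x_S,\bar x_{S^c})$, with the other variables frozen at values in $[0,M]$. A singular map is *minimal* if all its sections in fewer variables are nonsingular.

Stiffening all coordinates eventually makes the determinant positive. Thus $F$ is nonsingular exactly when the Jacobian of (2.1) in $(x,y,z)$ is invertible at all zeros for all starts. In that case, (2.3) and the implicit function theorem give exactly one zero at each height. This happens, for example, if $\nabla F$ is everywhere a $P_0$-matrix.

Every singular map has a minimal singular section. For a minimal singular map,

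$$\text{all proper principal minors of }\partial_xG\text{ are positive at every zero.}\tag{2.4}$$

The zero in Definition 2.1 need not lie on the path. We first show that it nevertheless forces some paths to turn.

**Proposition 2.1.** *Let $f\in C^2([0,M]^d,\mathbb R^d)$ be a minimal singular map. There is a nonempty open set of parameters in which every regular $p$ has a path whose height is not monotone.*

*Proof.* Let $(\bar x,\bar\tau)$ be a zero for $\bar p$ with $\det\partial_xG\le0$. Call $p$ *good* if the zero $(a,0)$ continues as a graph over $[0,\bar\tau]$ with $\det\partial_xG>0$. Good parameters form an open set, on which the graph depends continuously on $p$. For a bad parameter, the maximal such graph is defined on some $[0,\tau_c)$ with $\tau_c\le\bar\tau$. It has limit points at height $\tau_c$, and the determinant vanishes at each of them.

*Step 1: reduction to the plane.* Write $p=(a_1,q)$. Freezing $x_1=\xi$ gives a nonsingular section. Hence the equations $G_2=\dots=G_d=0$ determine $x_2,\dots,x_d$ as $C^2$ functions of $(\xi,\tau,q)$, independent of $\alpha_1,\beta_1$. For $d=1$ there is nothing to eliminate. The remaining equation has the form

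$$\Psi(\xi,\tau;q)=a_1,\qquad \Psi(\xi,0;q)=\xi .$$

By (2.4) and the Schur complement formula, $\Psi_\xi$ has the sign of $\det\partial_xG$.

*Step 2: some parameter is bad.* Stiffen all coordinates of $\bar p$ at $\bar x$ by $\kappa\ge0$, and suppose that all the resulting parameters are good. Consider the set of $\kappa$ for which the graph ends at $(\bar x,\bar\tau)$. It is closed by continuity and open by local uniqueness. It contains all large $\kappa$, because $G(\cdot,\bar\tau)$ is then strictly monotone. So it contains $0$, contrary to the choice of $(\bar x,\bar\tau)$.

*Step 3: for an open set of $q$, some $(a_1,q)$ is bad.* Take a bad parameter, and let $\mathcal C$ be the closure of its graph in the $(\xi,\tau)$-plane. This compact connected set meets $\tau=0$ and contains a point where $\Psi_\xi=0$. Decreasing $\alpha_1$ slightly makes $\Psi_\xi$ negative there. Hence, for all $q$ in a nonempty open set, we have $0<\Psi<M$ on $\mathcal C$ and $\Psi_\xi<0$ somewhere on $\mathcal C$.

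Fix such a $q$, and suppose that $(a_1,q)$ is good for every $a_1\in(0,M)$. By continuity and local uniqueness, the union of the corresponding graphs is closed and open in $\{0<\Psi<M,\ \tau\le\bar\tau\}$. It therefore contains $\mathcal C$. But $\Psi_\xi>0$ on this union, a contradiction.

*Step 4: for almost every $q$, no zero, for any $a_1$, satisfies $\Psi_\xi=\Psi_\tau=\Psi_{\xi\xi}=0$.* We may assume $\tau>0$. Put

$$\hat G=\frac t\tau G=f(x)+\frac{t}{1-t}(x-a)+t\,b(x),\qquad \Lambda_i=\frac t{1-t}+t\,b_i',\qquad e=f+t^2b .$$

At a zero,

$$\partial_x\hat G=\nabla f+\operatorname{diag}(\Lambda),\qquad \partial_t\hat G=-\frac{e}{t(1-t)} .$$

The data $(x,t,\Lambda,e)$ determine $b_i(x_i)$ and $b_i'(x_i)$, hence $\alpha_i$ and $\beta_i$, and then $a$. Since $x_i(M-x_i)b_i$ is affine in $x_i$,

$$t\,b_i''=\frac{2}{x_i(M-x_i)}\left[(2x_i-M)\Big(\Lambda_i-\frac t{1-t}\Big)+\frac{e_i-f_i}{t}\right].\tag{2.5}$$

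Suppose $\Psi_\xi=0$. By (2.4), $\partial_x\hat G$ has unique left and right null vectors $v,\omega$ with $v_1=\omega_1=1$. These vectors and $\Lambda_1$ are determined by $x$ and $\Lambda'=(\Lambda_2,\dots,\Lambda_d)$, and are rational in $\Lambda'$. The further condition $\Psi_\tau=0$ means $v^Te=0$, which determines $e_1$ from $e'=(e_2,\dots,e_d)$. Thus $q$ is given by a $C^1$ function of $(x,t,\Lambda',e')$, defined on an open subset of $\mathbb R^{3d-1}$ and with values in $\mathbb R^{3d-1}$.

The last condition, $\Psi_{\xi\xi}=0$, means $v^T\partial_x^2\hat G(\omega,\omega)=0$. By (2.5) it reads

$$A_0+A_1\frac t{1-t}+\frac{A_2}{t}=0,\qquad A_1=\sum_i\frac{2v_i\omega_i^2(M-2x_i)}{x_i(M-x_i)},$$

where $A_0,A_1,A_2$ depend only on $(x,\Lambda',e')$.

If $\Lambda'=(\lambda,\dots,\lambda)$ and $\lambda\to\infty$, both null vectors tend to $(1,0,\dots,0)$. So for $x_1\ne M/2$, $A_1$ is a nonzero rational function of $\Lambda'$. When $A_1\ne0$, at most two values of $t$ solve the equation. The exceptional data therefore form a null set. Its image under a $C^1$ map between spaces of equal dimension is null as well.

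*Step 5: a reversal.* Choose a bad parameter whose $q$ satisfies Step 4, and a limit point $(\xi_c,\tau_c)$ of its graph. There are two cases.

Suppose $\Psi_\tau\ne0$ at this point. The level set is then a single arc near the point, so the point is joined to $(a_1,0)$ by a compact arc on which $\nabla\Psi\ne0$. Such an arc persists under small changes of $p$. A small negative stiffening of the first coordinate keeps the point on the arc and makes $\Psi_\xi<0$ there. The path is oriented by $(-\Psi_\tau,\Psi_\xi)$, so its height decreases there. It also decreases somewhere for all nearby parameters.

Suppose instead that $\Psi_{\xi\xi}\ne0$. Choose $r>0$ so that $\Psi(\xi,\tau_c)-a_1$ has one strict sign for $0<|\xi-\xi_c|\le r$. Then choose a small $\sigma>0$ so that the vertical sides of

$$[\xi_c-r,\xi_c+r]\times[\tau_c-2\sigma,\tau_c]$$

contain no zero. The graph lies inside this rectangle at height $\tau_c-\sigma$. A small shift of $a_1$ removes all zeros from the top side. For every regular parameter near the shifted one, the path reaches the rectangle at height $\tau_c-\sigma$. It must later leave, and it can do so only through the bottom. ∎

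A *crossing* of an interval $I$ by a curve is a time interval at whose ends the height takes the two endpoint values of $I$. We always count crossings with disjoint interiors. A curve with $k$ crossings has length at least $k|I|$, and it cannot be divided into fewer than $k$ pieces of monotone height.

The next proposition shows that a reversal can triple the number of crossings, at a location controlled by the start.

**Proposition 2.2.** *Let $f$ be as in Proposition 2.1. There are constants $\varepsilon,c_0>0$, a compact parameter set $P_0$, and numbers*

$$0<l_0<l_0+\rho<u_0-\rho<u_0<\tau_1<\tau_2<1$$

*with the following property. Let $k\ge1$, and put*

$$I_j=[l_j,u_j]=[l_0+j\rho/k,\ u_0-j\rho/k],\qquad j=0,\dots,k .$$

*Let $E:(0,M)^d\times[0,\tau_2]\to\mathbb R^d$ have $C^1$ norm at most $\varepsilon$. Then $P_0$ contains disjoint sets $P_1(E),\dots,P_k(E)$, each of measure at least $c_0/k^2$, such that the following holds for $p\in P_j(E)$. If a continuous curve starts at height $0$, has heights in $[0,\tau_1]$, and satisfies*

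$$|G_f(x,\tau;p)+E(x,\tau)|\le c_0/k,\tag{2.6}$$

*then each of its crossings of $I_{j-1}$ contains three crossings of $I_j$.*

*Proof.* *Step 1: turning heights move independently.* Consider the $C^1$ map $(G,\det\partial_xG)$. At its zeros, its derivative in $p$ is onto. Indeed, $a$ controls $G$, while stiffening one coordinate fixes $G$ and changes the determinant at a nonzero rate, by (2.4).

By Lemma 2.1, we can choose $p_*$ in the open set of Proposition 2.1 so that $0$ is a regular value of this map. Then $p_*$ is regular. Below any height less than $1$ there are finitely many zeros with $\det\partial_xG=0$, and they depend in a $C^1$ way on $p$ near $p_*$. Those on the path are exactly the critical points of its height. Each of these is a strict turning point, since the determinant has a simple zero along the path.

Let $(x(p),\tau(p))$ be such a zero, with left null vector $v$. By (2.4), no $v_i$ vanishes. Differentiating $G=0$ gives

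$$
(v^T\partial_\tau G)\,\nabla_{(a_i,\alpha_i,\beta_i)}\tau=v_i\Big(1,\ \frac{\tau}{x_i},\ -\frac{\tau}{M-x_i}\Big).\tag{2.7}
$$

The direction of this triple determines $x_i/\tau$ and $(M-x_i)/\tau$, hence $\tau$ and $x_i$. So the heights of any two distinct such zeros have linearly independent gradients.

Fix $\tau_2<1$ above the height of the first turning point. After a small change of $p_*$, again avoiding the exceptional null set, we may assume that all turning heights below $\tau_2$ are distinct.

Let $h(s)$ be the height along the path, which starts at $s=0$. Let $s_1$ be the first turning point. Let $s_2$ minimize $h$ between $s_1$ and the first return to height $h(s_1)$. This return is not a critical point, so there is $s_3$ just after it with $h(s_1)<h(s_3)<\tau_2$. For a small $\sigma>0$:

- $s_1$ is the unique maximizer of $h$ on $[0,s_2+\sigma]$;
- $s_2$ is the unique minimizer of $h$ on $[s_1-\sigma,s_3]$.

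Fix $\tau_1$ strictly between $h(s_1)$ and $h(s_3)$.

*Step 2: a tube around the arc.* Choose the regular parametrization so that $s=\tau$ near the initial point. Extend $s$ to a $C^1$ function near the arc, retaining this property. Then $s$ and $\zeta=G(\cdot\,;p_*)$ are coordinates on a tube

$$0\le s\le s_3,\qquad|\zeta|\le r,$$

which lies below height $\tau_2$. Its face $s=0$ lies in $\tau=0$.

For $p$ near $p_*$ and small $\varepsilon$, we have $G(\cdot\,;p)+E=\zeta+\psi(s,\zeta)$, with $|\psi|\le r/4$ and $\|\partial_\zeta\psi\|\le1/2$. By the contraction principle there is exactly one zero for each $s$. Its height $h_{p,E}(s)$ is continuous in $s$, and

$$\|h_{p,E}-h_{p',E'}\|_\infty\le C\big(|p-p'|+\sup|E-E'|\big),\tag{2.8}$$

where the supremum is over the tube. Moreover, a point of the tube with $|G+E|\le\eta\le r/4$ satisfies

$$|\zeta|\le r/2,\qquad |\tau-h_{p,E}(s)|\le C\eta.\tag{2.9}$$

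Take $c_0$, $\varepsilon$ and $|p-p_*|$ small. A curve as in the statement then starts in the face $s=0$. By (2.9), it can reach neither the side $|\zeta|=r$ nor the face $s=s_3$, the latter because $\tau\le\tau_1<h(s_3)$. Since also $\tau\ge0$, it stays in the tube.

*Step 3: placing the reversal.* Define $\Theta_E(p)=(l,u)$ by

$$u=\max_{[0,s_2+\sigma]}h_{p,E},\qquad l=\min_{[s_1-\sigma,s_3]}h_{p,E}.$$

These values are attained at points $s_1'<s_2'$ close to $s_1,s_2$, and

$$h_{p,E}\le u\ \text{ on }[0,s_2'],\qquad h_{p,E}\ge l\ \text{ on }[s_1',s_3].\tag{2.10}$$

By Step 1, $\Theta_0$ is a $C^1$ submersion near $p_*$. Use it as the first two coordinates on a small closed coordinate box $P_0$ centered at $p_*$. By (2.8), the maps $\Theta_E$ are uniformly Lipschitz and within $C\varepsilon$ of $\Theta_0$.

Choose a small square $[l_0,l_0+\rho]\times[u_0-\rho,u_0]$ centered at $\Theta_0(p_*)$, and then decrease $\varepsilon$. Fix the remaining $3d-2$ coordinates. By Brouwer's theorem, every point of the square has a preimage under $\Theta_E$ in the middle half of this two-dimensional slice of $P_0$.

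Let $P_j(E)$ be the set of $p\in P_0$ for which

$$l_{j-1}+\frac{\rho}{4k}<l<l_j-\frac{\rho}{4k},\qquad u_j+\frac{\rho}{4k}<u<u_{j-1}-\frac{\rho}{4k}.$$

These sets are disjoint, and by (2.8) membership is a Borel condition on $(p,E)$. By the Lipschitz bound, each slice of $P_j(E)$ contains a disc of radius $c/k$. Fubini's theorem gives measure at least $c/k^2$.

*Step 4: tripling.* Decrease $c_0$ so that (2.6) and (2.9) give $|\tau-h_{p,E}(s)|\le\rho/(4k)$. Let $p\in P_j(E)$. By (2.10), the curve has $s<s_1'$ whenever $\tau=l_{j-1}$, and $s>s_2'$ whenever $\tau=u_{j-1}$.

During an upward crossing of $I_{j-1}$, it therefore visits $s_1'$ and later $s_2'$. At these times $\tau>u_j$ and $\tau<l_j$, respectively. This gives three crossings of $I_j$. For a downward crossing, reverse time. ∎

We now place $f$ inside a large system. Join distinct indices $i,j$ if $F_i$ depends on $x_j$ or $F_j$ depends on $x_i$. Let $N_r(S)$ be the set of indices within distance $r$ of $S$ in this graph. We assume:

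**(A)** The graph has degree at most $\Delta$, where $\Delta\ge1$. The map $F$ is $C^3$ on $[0,M]^n$, and its components and their partial derivatives up to order three are bounded by $L$.

An *$\eta$-curve* is a continuous curve in $(0,M)^n\times[0,1)$ that starts at height $0$ and satisfies $|G_F|\le\eta$.

**Proposition 2.3.** *Let $f,\varepsilon,\tau_2$ be as in Proposition 2.2, and put $\lambda=(\Delta+1)^{-3}$. There are $\varepsilon',\kappa>0$, depending only on these data and $M,L$, with the following property.*

*Let $F$ satisfy* (A), *and let its section on $S$ through $\bar x$ be within $\varepsilon'$ of $f$ in $C^1$. For $r\ge1$, put $B=N_r(S)\setminus S$ and $B'=N_{r+1}(S)\setminus N_r(S)$. Suppose that*

$$|x_j^{(0)}-\bar x_j|\le1/\kappa,\qquad y_j^{(0)},z_j^{(0)}\in[\kappa,\kappa+1]\qquad(j\in B).\tag{2.11}$$

*Then there is a map $E$ of $C^1$ norm at most $\varepsilon$, depending on the start only through its coordinates in $B$, such that*

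$$|G_f(x_S,\tau;p_S)+E(x_S,\tau)|\le C\Big(\eta+\lambda^r\max_{j\in B'}x_j\Big)\tag{2.12}$$

*whenever $\tau\le\tau_2$ and $|G_F(x,\tau;p)|\le\eta$. Here $C$ is independent of $r$, $n$ and $F$, and an empty maximum is $0$.*

*Proof.* For $j\in B$, $\tau\le\tau_2$ and $|\phi|\le L$, let $Y_j(\tau,\phi)$ be the root $\xi\in(0,M)$ of

$$\xi-a_j+\tau b_j(\xi)+\frac{\tau}{1-\tau}\phi=0 .$$

The derivative of the left side in $\xi$ is at least $1+\tau\kappa/M$. By the argument for (2.3), $|b_j(Y_j)|\le C$. It follows that

$$|Y_j-\bar x_j|+|\partial_\phi Y_j|+\tau|\partial_\tau Y_j|\le C/\kappa .$$

Set $X_S=x_S$ and $X_{B'}=0$, and consider the system

$$X_j=Y_j(\tau,F_j(X)),\qquad j\in B.$$

For large $\kappa$, each right side is $\lambda$-Lipschitz in $X$ for the maximum norm. So the system has a unique solution $X_B(x_S,\tau)$. It is $C^1$, depends continuously on the start in $B$, and satisfies

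$$|X_B-\bar x_B|+\|\partial_{x_S}X_B\|+\tau|\partial_\tau X_B|\le C/\kappa .$$

Define

$$E(x_S,\tau)=\frac{\tau}{1-\tau}\big[F_S(x_S,X_B(x_S,\tau))-f(x_S)\big].$$

Its $C^1$ norm is at most $C(\varepsilon'+1/\kappa)$, which we make smaller than $\varepsilon$.

If $|G_F|\le\eta$, then $|x_j-Y_j(\tau,F_j(x))|\le\eta$ for $j\in B$. Put $e_i=\max_{j\in N_i(S)}|x_j-X_j|$ and $\mu=\max_{j\in B'}x_j$. Then

$$e_i\le\lambda e_{i+1}+\eta\quad(1\le i\le r),\qquad e_{r+1}=\max\{e_r,\mu\}.$$

Since $\lambda\le1/2$, we obtain $e_r\le\lambda\mu+2\eta$, and then $e_1\le\lambda^r\mu+2\eta$. The map $F_S$ depends only on the variables in $N_1(S)$, so (2.12) follows. ∎

These propositions lead to our main result.

**Theorem 2.1.** *Fix $M,L,\delta>0$ and integers $d,\Delta\ge1$, and put $\gamma=1/(2+d\Delta^2)$. There are a number $R$ and a compact set $Q\subset(0,M)\times(0,\infty)^2$ with the following property.*

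*Let $F$ satisfy* (A) *and have $\delta$-singular sections on $m$ disjoint index sets, each of size at most $d$. Let the triples $(x_i^{(0)},y_i^{(0)},z_i^{(0)})$ be independent, with a common density $\nu$. Consider either of two cases:*

1. *$\nu$ has a positive lower bound on $(0,M)\times(0,R)^2$, and $N=m^\gamma$;*
2. *$\nu$ has a positive lower bound on $Q$, and $N=(\log m)^2$.*

*Then for $m\ge m_0$, with probability at least $1-e^{-cN}$, every $(c/N)$-curve that reaches height $1-c$ crosses an interval of length at least $c$ at least $e^{cN}$ times. The constants $c>0$ and $m_0$ depend only on $M,L,\delta,d,\Delta$ and $\nu$.*

*In particular, with this probability the path has length at least $ce^{cN}$ and at least $e^{cN}-1$ turning points, and every polygonal $(c/N)$-curve reaching height $1-c$ has at least $e^{cN}$ edges.*

*Proof.* *Step 1: finitely many reference maps.* Consider all $\delta$-singular maps in at most $d$ variables that obey the derivative bounds in (A). By the Arzelà–Ascoli theorem, their closure in $C^2$ is compact. By (2.3), the zeros witnessing $\delta$-singularity stay in a compact set. Hence every map in the closure is singular.

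For each such map, choose a minimal singular section $f$ and the corresponding $\varepsilon'$ of Proposition 2.3. The $\varepsilon'$-neighborhoods of the maps have a finite subcover. It follows that one member $f$ of a fixed finite list has this property: $F$ has sections within $\varepsilon'$ of $f$ on at least $cm$ disjoint sets $S$, each of size at most $d$. We fix this $f$ and its constants. All choices below can be made uniformly over the finite list.

Choose $Q$ to contain the triples occurring in $P_0$, together with

$$[1/(2\kappa),\,M-1/(2\kappa)]\times[\kappa,\kappa+1]^2,$$

where we may assume $\kappa\ge2/M$. Put $Z=2+2L/(1-\tau_2)$. Choose $R>Z+1$ so that $Q\subset(0,M)\times(0,R)^2$. In both cases, each index satisfies (2.11) with probability at least some constant $\pi_0\in(0,1)$.

*Step 2: labels.* Let $k,r\ge1$, and put $\eta=c_1/k$ for a small constant $c_1$. Give $S$ the *label* $j\in\{1,\dots,k\}$ if:

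- condition (2.11) holds on $B$;
- $p_S\in P_j(E)$, with $E$ from Proposition 2.3;
- in case 1, also
$$x_i^{(0)}\le\eta,\qquad y_i^{(0)}\le1,\qquad Z\le z_i^{(0)}\le Z+1\qquad(i\in B').\tag{2.13}$$

Each set receives at most one label. A greedy choice gives

$$T\ge cm(\Delta+1)^{-2r}$$

sets whose neighborhoods $N_{r+1}(S)$ are disjoint. Their labels are independent. We now choose $k$ and $r$ to obtain two properties:

(i) each of these sets receives each label with probability at least $4/T$;

(ii) if $S$ is labeled, then every $\eta$-curve projects to a curve $(x_S,\tau)$ satisfying (2.6), as long as $\tau\le\tau_1$.

*Case 1.* Take $r=1$, so that $|B'|\le d\Delta^2$. Assume (2.13), with $\eta\le M/2$. If $i\in B'$ and $x_i\ge a_i$, then $\alpha_i/x_i\le1$ and $\beta_i/(M-x_i)\ge Z/2$. Therefore

$$(G_F)_i\ge x_i-a_i\qquad\text{for }\tau\le\tau_2 .$$

So $x_i\le2\eta$ on every $\eta$-curve at these heights. For small $c_1$, (2.12) gives (ii).

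The starts in $S$, $B$ and $B'$ are independent. Hence each label has probability at least

$$ck^{-2}\eta^{|B'|}\ge ck^{-1/\gamma}.$$

Taking $k=\lfloor c_2m^\gamma\rfloor$ with $c_2$ small gives (i).

*Case 2.* Take $k=\lfloor(\log m)^2\rfloor$, and let $r$ be the largest integer with $(\Delta+1)^r\le c_2\log m$. For large $m$,

$$\lambda^rM\le C(\log m)^{-3}\le\eta,$$

so (2.12) gives (ii). Also $|B|\le dc_2\log m$. For small $c_2$ and large $m$, each label has probability at least $ck^{-2}\pi_0^{|B|}\ge m^{-1/2}$. Since $T\ge cm/(\log m)^2$, property (i) follows.

*Step 3: counting.* By (i), a prescribed collection of $\lceil k/2\rceil$ labels is entirely absent with probability at most $e^{-2k}$. There are at most $2^k$ such collections. So with probability at least $1-e^{-k}$, at least $k/2$ different labels occur.

On this event, take any $\eta$-curve that reaches height $\tau_1$, and stop it when it first does so. It crosses $I_0$. Every crossing of $I_{j-1}$ contains a crossing of $I_j$. If label $j$ occurs, it contains three, by (ii) and Proposition 2.2. Thus the curve crosses

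$$I_k=[l_0+\rho,\ u_0-\rho]$$

at least $3^{k/2}$ times. Since $k$ is comparable to $N$, the theorem follows. ∎

For homogeneous problems, the hypothesis on singular sections cannot be weakened. Let $U\subset\mathbb Z^D$ be finite, and let $\Phi:[0,M]^U\to\mathbb R$ be $C^3$. For a cube $\Omega\subset\mathbb Z^D$ with $n$ points, define

$$F^\Omega_i(x)=\Phi\big((x_{i+j})_{j\in U}\big),\qquad i\in\Omega,$$

with $x=0$ outside $\Omega$. In the *standard random start*, all $3n$ entries are independent, $x_i^{(0)}$ is uniform on $(0,M)$, and $y_i^{(0)},z_i^{(0)}$ are exponential with mean $1$.

**Theorem 2.2.** *For every such $\Phi$, exactly one of the following holds. Probabilities refer to the standard random start, and the constants do not depend on $\Omega$.*

1. *Every $F^\Omega$ is nonsingular. Then no path has a turning point, for any cube and any start. If, in addition, the matrices $\nabla F^\Omega(x)$ are symmetric, then with probability at least $1-C/n$ the part of the path with $t\ge\epsilon$ has length at most $Cn^6/\epsilon$, for all $\epsilon\in(0,1)$.*

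2. *Some $F^\Omega$ is singular. Then there are $c,\gamma>0$ such that for all large cubes, with probability at least $1-\exp(-cn^\gamma)$, both the length and the number of turning points of the path exceed $\exp(cn^\gamma)$ before $t$ first reaches $c$.*

*Proof.* Suppose $F^{\Omega_0}$ is singular. It is then $\delta$-singular for some $\delta>0$. A large cube contains at least $cn$ disjoint translates of $\Omega_0$. Freezing all variables outside a translate at $0$ gives a section equal to $F^{\Omega_0}$. Case 1 of Theorem 2.1 now proves the second statement.

Suppose every $F^\Omega$ is nonsingular. The zero set is then a graph $x(\tau)$, so it has no turning points. Assume also symmetry. At any zero, stiffening makes $\partial_xG$ positive definite without passing through a singular matrix. So $\partial_xG$ is positive definite at all zeros, for all starts.

Let $\alpha_*=\min_i\min\{\alpha_i,\beta_i\}$. Stiffening every coordinate by $-\alpha_*/M$ keeps all parameters positive. Comparing the two Jacobians gives

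$$\partial_xG\succeq\tau\alpha_*M^{-2}I .$$

Also $\partial_xG\succeq I/2$ for $\tau\le c$, because the Euclidean operator norm of $\nabla F^\Omega$ is bounded independently of $\Omega$.

With probability at least $1-C/n$, all the numbers $x_i^{(0)}$, $M-x_i^{(0)}$, $y_i^{(0)}$, $z_i^{(0)}$ are at least $n^{-2}$, and all $y_i^{(0)},z_i^{(0)}$ are at most $n$. Then $\partial_xG\succeq cn^{-4}I$ along the path. By (2.3),

$$|\partial_\tau G|=|b+F/t^2|\le Cn/t^2 .$$

Hence $\|dx/d\tau\|_2\le Cn^{11/2}/t^2$. Integration over $t\in[\epsilon,1]$ completes the proof. ∎

## 3. Test problems

The following examples are verified exactly; no numerical experiments are involved. Write $F_i^\pm=\max\{\pm F_i,0\}$. Suppose that at some $\bar x\in(0,M)^n$ the matrix

$$\nabla F(\bar x)+\operatorname{diag}\Big(\frac{F_i^+(\bar x)}{\bar x_i}+\frac{F_i^-(\bar x)}{M-\bar x_i}\Big)\tag{3.1}$$

has a negative principal minor. Then the corresponding section through $\bar x$ is singular. To see this, take

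$$x^{(0)}=\bar x,\qquad y_i^{(0)}=1+F_i^+(\bar x)/t,\qquad z_i^{(0)}=1+F_i^-(\bar x)/t .$$

Then $(\bar x,1-t)$ is a zero, and $(t/\tau)\partial_xG$ tends to (3.1) as $t\to0$.

A matrix with a negative real eigenvalue has a negative principal minor. So it is enough that $F_S(\bar x)=0$ and that $\partial F_S/\partial x_S$ has a negative real eigenvalue at $\bar x$.

**Example 3.1.** (Lattice reaction–diffusion problem) Let $J\ge0$ and $\phi\in C^3[0,M]$, and put

$$F_i^\Omega(x)=J\sum_{j\sim i}(x_i-x_j)+\phi(x_i),$$

where the sum runs over nearest neighbors in $\mathbb Z^D$. The Jacobian is symmetric. If $\phi'\ge0$, the first alternative of Theorem 2.2 holds.

Suppose instead that $\phi(\xi)=0$ and $\phi'(\xi)<0$ for some $\xi\in(0,M)$. Take $\bar x\equiv\xi$, and let $S$ be an interior cube of side $\ell$. Then $F_S(\bar x)=0$, and the smallest eigenvalue of $\partial F_S/\partial x_S$ is

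$$\phi'(\xi)+4DJ\sin^2\frac{\pi}{2\ell+2}.$$

This is negative for a large fixed $\ell$. Theorem 2.1 applies with $m\ge cn$, so the second alternative holds **for every coupling strength $J\ge0$**. The choice $\phi(x)=\xi-x$ gives a linear complementarity problem of this kind.

**Example 3.2.** (A chain of Kojima–Shindo problems) Let $f:\mathbb R^4\to\mathbb R^4$ be the nondegenerate map in [3, Example 3.1(ii)], with $M=10$. Two of its components are

$$f_2=2x_1^2+x_1+x_2^2+3x_3+2x_4-2,\qquad f_4=x_1^2+3x_2^2+2x_3+3x_4-3 .$$

Both vanish at $\bar x=(0.1,\,0.5,\,0.082,\,0.692)$. At this point

$$\frac{\partial(f_2,f_4)}{\partial(x_2,x_4)}=\begin{pmatrix}1&2\\3&3\end{pmatrix},$$

which has the eigenvalue $2-\sqrt7<0$.

For fixed $J\ge0$, couple $n/4$ copies by

$$F^j(x)=f(x^j)+J(2x^j-x^{j-1}-x^{j+1}),$$

with zero boundary values. Put every cell equal to $\bar x$, and let $S$ consist of coordinates $2$ and $4$ in $\ell$ consecutive interior cells. Then $F_S=0$, and $\partial F_S/\partial x_S$ has the eigenvalue

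$$2-\sqrt7+4J\sin^2\frac{\pi}{2\ell+2},$$

which is negative for a large fixed $\ell$. By Theorem 2.1, the path from the standard random start has at least $\exp(cn^\gamma)$ turning points with high probability. This includes $J=0$, where the NCP has a single, nondegenerate solution [3].

## 4. Conclusion

The Ding–Yin path exists without a nonsingularity hypothesis, but for large sparse problems it need not be short. Under the assumptions of Theorem 2.1, many small singular subproblems force a superpolynomial number of reversals. Following the path with a small residual does not avoid them, and neither do polynomially many independent restarts with the same $M$. For homogeneous lattice problems of gradient type, nonsingularity exactly separates polynomial from stretched-exponential length at any sufficiently small fixed accuracy.

The estimates are asymptotic. Their constants come from compactness, and we do not claim that $\gamma$ is optimal. We do not treat dense problems or starts concentrated near a chosen point, and we give no length bound for nonsingular maps with nonsymmetric Jacobian.
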